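# Gradient Complexity of Diagonally Loaded Densest $k$-Subgraph: Tight Dimension-Free Bounds for Weighted Graphs and a Rate Barrier for Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal loading with a penalty parameter $\lambda>1$ turns the Densest $k$-Subgraph (D$k$S) problem into an exact non-convex quadratic program. Lu, Sidiropoulos, and Konar showed that Frank–Wolfe approaches stationarity on this program at the rate $O(1/\sqrt T)$, and that a saddle-escaping variant reaches an integral local maximizer in finitely many steps. We study how far any gradient-based algorithm can improve these guarantees, among bounds that do not depend on the number of vertices.

For edge weights in $[0,1]$ and $3/2\le\lambda\le k/48$, we prove that $\Theta(k^2/\lambda^2)$ gradient evaluations are necessary and sufficient, both for finding a local maximizer and for finding an arbitrary stationary point. For $T$ up to a constant fraction of this budget, the best achievable Frank–Wolfe gap is $\Theta(k^2/\sqrt T)$. The lower bound allows randomization, exact real arithmetic, and parallel queries, and it uses graphs of doubly exponential size.

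For unweighted graphs, we prove the same rate barrier against deterministic algorithms with $b$-bit queries, provided that $T$ is also at most a constant times $\sqrt{k/(b+\log k)}$. These graphs have singly exponential size.

## 1. Introduction

Many graph mining tasks ask for a small group of vertices with many edges among them. The Densest $k$-Subgraph (D$k$S) problem fixes the size of the group at $k$ and maximizes the total weight of its edges. It is NP-hard (Feige et al., 2001), and the algorithm of Bhaskara et al. (2010) guarantees only an $O(n^{1/4+\epsilon})$ approximation on $n$ vertices.

Scalable methods therefore rely on continuous relaxations and repeated multiplication by the adjacency matrix. Examples include the truncated power method (Yuan & Zhang, 2013) and gradient methods for exact penalty formulations (Liu et al., 2025). Lu et al. (2025a) proposed adding $\lambda\boldsymbol I$ to the adjacency matrix and applying Frank–Wolfe. Lu et al. (2025b) extended this approach to weighted graphs, where the relaxation is tight once $\lambda$ is at least the largest weight.

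The starting point of this paper is the analysis of Lu et al. (2026) for unweighted graphs. For non-integral $\lambda>1$, they show that each stationary point is an integral local maximizer or a strict saddle. They prove an $O(1/\sqrt T)$ rate for the Frank–Wolfe gap. Their Saddle-Escaping Frank–Wolfe (SE-FW) algorithm terminates exactly, after $O(k^2n^2)$ escape steps when $\lambda\in(1,2)$ is fixed. These upper bounds raise three questions:

- **Convergence Rate:** Quadratic objectives often admit faster methods than general smooth ones. Can the rate $1/\sqrt T$ be improved here?
- **Finite-Step Convergence:** How many gradient evaluations does exact convergence require, and how much of this cost is due to saddle points?
- **Role of the Penalty:** A larger $\lambda$ enlarges the set of local maximizers (Lu et al., 2026, Theorem 3.2). How much easier does it become to find one?

**Contributions:** We study these questions for *dimension-free* guarantees, which may depend on $k$ and $\lambda$ but must hold for every $n$.

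- **Lower Bound for Weighted Graphs:** Let $1\le T<\lfloor k/(48\lambda)\rfloor^2$. For every randomized algorithm with $T$ exact gradient evaluations, there is a graph with weights in $[0,1]$ on which its output has Frank–Wolfe gap at least $k^2/(24\sqrt T)$ with probability at least $0.9$ (Theorem 4.1).
- **Lower Bound for Unweighted Graphs:** The same gap is forced on unweighted graphs for deterministic algorithms whose queries have at most $D$ distinct entries, if in addition $k\ge10^7T^2\ln(kD)$ (Theorem 4.2).
- **Matching Algorithm:** A batch-swap method attains gap $4k^2/\sqrt T$ for $T\le k^2$. It stops at an integral local maximizer within $2+11k^2/(\lambda(\lambda-1))$ evaluations (Theorem 5.1).

For weighted graphs and $3/2\le\lambda\le k/48$, these results answer all three questions up to absolute constants. For unweighted graphs, they determine the cost of exact convergence only when $\lambda\ge k^{3/4}\ln^{1/4}(kD)$. Our hard graphs are very large, so the results do not exclude faster algorithms when $n$ is polynomial in $k$.

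## 2. Problem Formulation and Oracle Model

A *weighted graph* is a symmetric matrix $\boldsymbol A\in[0,1]^{n\times n}$ with zero diagonal. It is *unweighted* if its entries lie in $\{0,1\}$. Throughout, $1\le k<n$ and $\lambda>1$. The relaxation is

$$
\max_{\boldsymbol x\in\mathcal C_k^n}\ g(\boldsymbol x)=\tfrac12\boldsymbol x^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x,
\qquad
\mathcal C_k^n=\Big\{\boldsymbol x\in[0,1]^n:\sum_i x_i=k\Big\}. \tag{1}
$$

The Frank–Wolfe gap at a feasible point is

$$
G(\boldsymbol x)=\max_{\boldsymbol y\in\mathcal C_k^n}(\boldsymbol y-\boldsymbol x)^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x .
$$

A point is stationary exactly when $G(\boldsymbol x)=0$, and every local maximizer is stationary. We write $\boldsymbol x(\mathcal S)=\sum_{i\in\mathcal S}x_i$.

**Definition 2.1 (First-Order Algorithm).** A first-order algorithm knows $n$, $k$, and $\lambda$. It accesses the graph only by adaptively choosing vectors $\boldsymbol z\in\mathbb R^n$ and receiving $\nabla g(\boldsymbol z)$ exactly. It ends by returning a point of $\mathcal C_k^n$. Its choices may be arbitrary measurable functions of the previous answers and, if it is randomized, of a random seed.

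A query is equivalent to a product $\boldsymbol A\boldsymbol z$. Queries need not be feasible, and the output need not have been queried.

**Remark 2.2.** Objective values and Hessian-vector products each cost one query. Frank–Wolfe with line search, away steps, or pairwise steps fits the model, as do projected, accelerated, and perturbed gradient methods. SE-FW makes at most two queries per iteration. The model supplies no graph-dependent constants for free, so a smoothness constant or an escape threshold must be fixed in advance or computed from the answers.

## 3. Analyzing the Landscape of Nested Graphs

Both lower bounds use the same landscape. Fix an integer $r\ge1$, and set

$$
m=r^2,\qquad \varepsilon=\frac1{48r},\qquad f_s=\frac13\Big(1+\frac sm\Big)\quad(1\le s\le m+1).
$$

**Definition 3.1 (Nested Graph).** Let $[n]=\mathcal V_1\supset\mathcal V_2\supset\dots\supset\mathcal V_{m+1}$ with $|\mathcal V_{m+1}|\ge k$. The *level* $\ell(u)$ of a vertex is the largest $s$ with $u\in\mathcal V_s$. The nested graph $\boldsymbol W$ has weights

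$$
W_{uw}=\begin{cases}f_{\min\{\ell(u),\ell(w)\}}&\text{if }\ell(u)\ne\ell(w),\\[2pt]0&\text{if }\ell(u)=\ell(w).\end{cases}
$$

Each level is an independent set, and a vertex has the same weight to all deeper vertices. The weights increase by only $1/(3m)$ per level. Nevertheless, the normalized gap $G/k^2$ stays at least of order $1/\sqrt m$ until the last level is reached.

**Theorem 3.2 (Large Gap Away from the Last Level).** *Let $k\ge48r\lambda$, and let $\boldsymbol A$ be a weighted graph such that*

$$
|\boldsymbol z^{\mathsf T}(\boldsymbol A-\boldsymbol W)\boldsymbol z'|\le\varepsilon k^2\qquad\text{for all }\boldsymbol z,\boldsymbol z'\in\mathcal C_k^n. \tag{2}
$$

*Then every $\boldsymbol x\in\mathcal C_k^n$ with $\boldsymbol x(\mathcal V_{m+1})\le\varepsilon k$ satisfies $G(\boldsymbol x)\ge k^2/(12r)$.*

*Proof.* Let $p_s$ be the fraction of the mass of $\boldsymbol x$ on level $s$, and let $\rho=\sum_sp_s^2$. Draw two levels $\sigma,\sigma'$ independently from $p$. Let $\boldsymbol y$ be the indicator of any $k$ vertices of $\mathcal V_{m+1}$. Since $1/3\le f_s\le1$,

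$$
\frac{\boldsymbol y^{\mathsf T}\boldsymbol W\boldsymbol x}{k^2}\ge\mathbb E f_\sigma-p_{m+1},
\qquad
\frac{\boldsymbol x^{\mathsf T}\boldsymbol W\boldsymbol x}{k^2}\le\mathbb E f_{\min\{\sigma,\sigma'\}}-\frac\rho3 .
$$

By symmetry, $\mathbb E[\sigma-\min\{\sigma,\sigma'\}]=\frac12\mathbb E|\sigma-\sigma'|$. Hence

$$
\frac{(\boldsymbol y-\boldsymbol x)^{\mathsf T}\boldsymbol W\boldsymbol x}{k^2}\ge\frac{\mathbb E|\sigma-\sigma'|}{6r^2}+\frac\rho3-\varepsilon. \tag{3}
$$

For every integer $d$, Cauchy–Schwarz gives $\Pr[\sigma-\sigma'=d]\le\rho$. Thus $\Pr[|\sigma-\sigma'|<r]\le2r\rho$, and so $\mathbb E|\sigma-\sigma'|\ge r-2r^2\rho$. The terms in $\rho$ cancel, and the right side of (3) is at least $1/(6r)-\varepsilon=7\varepsilon$.

By (2), replacing $\boldsymbol W$ with $\boldsymbol A$ loses at most $2\varepsilon k^2$. The penalty contributes $\lambda(\boldsymbol y-\boldsymbol x)^{\mathsf T}\boldsymbol x\ge-\lambda k\ge-\varepsilon k^2$. Therefore $G(\boldsymbol x)\ge4\varepsilon k^2=k^2/(12r)$. ∎

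The two positive terms in (3) cover complementary cases. A point concentrated on few levels loses many edges inside those levels. A point spread over many levels keeps mass on shallow vertices, which deeper vertices outperform.

## 4. Lower Bounds for First-Order Algorithms

By Theorem 3.2, it suffices to show that each query uncovers at most one more set of the chain. This is false for $\boldsymbol W$ itself, whose degrees can reveal all levels at once. We therefore perturb $\boldsymbol W$ within the tolerance (2).

**Roadmap of Section 4:** For weighted graphs, we hide the deeper levels with noise at $m$ scales (Theorem 4.1). For unweighted graphs, we hide them with degree-preserving edge switches (Theorem 4.2).

### 4.1. Weighted Graphs

An algorithm works in *rounds of $q$ queries* if it chooses $q$ vectors at a time.

**Theorem 4.1.** *Let $r,q\ge1$ be integers, let $k\ge48r\lambda$, and let $n\ge(4000\,qkr^6)^{6^{r^2}}$. For every randomized first-order algorithm that uses fewer than $r^2$ rounds of $q$ queries, there is a weighted graph on $n$ vertices on which its output satisfies*

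$$
\Pr\Big[G(\boldsymbol x)\ge\frac{k^2}{12r}\Big]\ge0.9 .
$$

*Proof.* See Appendix A. ∎

The parameter $q$ affects only the size of the graph. Thus parallel queries do not improve the order of the dimension-free number of rounds.

### 4.2. Unweighted Graphs

Some restriction on queries is necessary for unweighted graphs, because the single query $z_i=2^{-i}$ reveals the whole matrix. We call an algorithm *$D$-valued* if each query has at most $D$ distinct entries. The answers remain exact.

An algorithm that stores each query entry in a $b$-bit word, in any number format, is $2^b$-valued. In exact arithmetic, $T$ iterations of SE-FW from the uniform point are $O(kT)$-valued, since all vertices that have not been selected share one value.

**Theorem 4.2.** *Let $r,D\ge1$ be integers, and suppose that $k\ge48r\lambda$ and $k\ge5\cdot48^3\,r^4\ln(kD)$. Let $n=k(1536\,Dr)^{r^2}$. For every deterministic $D$-valued first-order algorithm that makes fewer than $r^2$ queries, there is an unweighted graph on $n$ vertices on which its output satisfies $G(\boldsymbol x)\ge k^2/(12r)$.*

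*Proof.* See Appendix B. ∎

## 5. Batch-Swap Ascent: Algorithm and Convergence Analysis

### 5.1. Algorithm Description

The matching algorithm stays on integral points. At each step, it chooses how many vertices to exchange by maximizing a lower bound on the gain.

> **Algorithm 1: Batch-Swap Ascent for (1)**
>
> Start from any integral $\boldsymbol x\in\mathcal C_k^n$, let $h=\min\{k,n-k\}$, and repeat:
>
> 1. Evaluate $\boldsymbol v=(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x$.
> 2. List the unselected vertices $u_1,u_2,\dots$ by non-increasing gradient, and the selected vertices $w_1,w_2,\dots$ by non-decreasing gradient.
> 3. Set $\Delta_i=v_{u_i}-v_{w_i}$ for $i\le h$. If $\Delta_1<0$, return $\boldsymbol x$.
> 4. Let $j$ be the largest $i\le h$ with $\Delta_i+\lambda>2i-1$.
> 5. Replace $w_1,\dots,w_j$ by $u_1,\dots,u_j$.

The index $j$ exists because $\Delta_1\ge0$ and $\lambda>1$. The gap $G(\boldsymbol x)=\sum_{i\le h}\max\{\Delta_i,0\}$ is known at every evaluated point, so the best such point can be returned if the run is cut short.

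### 5.2. Convergence and Optimality

**Theorem 5.1.** *On every weighted graph, Algorithm 1 has the following properties.*

1. *For $1\le T\le k^2$, one of the first $T$ evaluated points has $G(\boldsymbol x)\le4k^2/\sqrt T$.*
2. *It returns an integral local maximizer after at most $2+11k^2/(\lambda(\lambda-1))$ evaluations.*

*Proof.* See Appendix C. ∎

In the next two corollaries, worst cases range over graphs of all sizes. A randomized algorithm must succeed with probability at least $1/2$ on each graph.

**Corollary 5.2 (Weighted Graphs).** *For randomized first-order algorithms on weighted graphs:*

1. *If $1\le T<\lfloor k/(48\lambda)\rfloor^2$, the optimal worst-case gap after $T$ queries lies between $k^2/(24\sqrt T)$ and $4k^2/\sqrt T$.*
2. *If $3/2\le\lambda\le k/48$, the worst-case number of queries needed to find a stationary point lies between $\lfloor k/(48\lambda)\rfloor^2$ and $2+33k^2/\lambda^2$. The same bounds hold for finding an integral local maximizer.*

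*Proof.* For the lower bounds, apply Theorem 4.1 with $q=1$. Take $r=\lfloor\sqrt T\rfloor+1\le2\sqrt T$ in the first part and $r=\lfloor k/(48\lambda)\rfloor$ in the second. The upper bounds follow from Theorem 5.1, using $\lambda-1\ge\lambda/3$ in the second part. ∎

In this worst case, allowing the algorithm to stop at a saddle point saves at most a constant factor. Increasing the penalty reduces the cost quadratically.

**Corollary 5.3 (Unweighted Graphs).** *Let $D\ge2$, and consider deterministic $D$-valued algorithms on unweighted graphs. Part 1 of Corollary 5.2 holds if also $k\ge10^7T^2\ln(kD)$. Part 2 holds if also $\lambda\ge k^{3/4}\ln^{1/4}(kD)$.*

*Proof.* Algorithm 1 is deterministic and $2$-valued. Apply Theorem 4.2 with the same choices of $r$. In the first case, $5\cdot48^3r^4\le10^7T^2$. In the second, $5\cdot48^3r^4\ln(kD)\le5k^4\ln(kD)/(48\lambda^4)\le k$. ∎

In particular, take unweighted graphs and $\lambda=3/2$, as in the experiments of Lu et al. (2026). No deterministic algorithm with $O(\log k)$-bit queries guarantees $G\le k^2\psi(T)$ for all $n,k,T$ with $\psi(T)=o(1/\sqrt T)$.

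## 6. Related Work

**Oracle Lower Bounds:** Resisting oracles go back to Nemirovski & Yudin (1983). Carmon et al. (2020) proved that the rate $1/\sqrt T$ is optimal for the gradient norm of general smooth functions. We borrow their principle that a query should advance by only one link of a chain. Their hard functions are unconstrained and not quadratic, so they give no instance of (1). Matrix-vector lower bounds are known for linear regression (Braverman et al., 2020) and for zero-sum matrix games (Kornowski & Shamir, 2025), which are convex or convex-concave problems.

**Frank–Wolfe:** The non-convex upper bound is due to Lacoste-Julien (2016). His curvature-based analysis already gives the order $k^2/\sqrt T$ for (1) when $\lambda\le k$. The lower bounds of Jaggi (2013), Halbey et al. (2026), and Grimmer & Liu (2026) concern convex objectives and methods built on linear optimization over the feasible set. In our model, the feasible set is fully known and only gradients are counted.

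**Local Search and Limited Adaptivity:** Exchanging several vertex pairs at once is classical (Kernighan & Lin, 1970). Balliu et al. (2025) prove round lower bounds for locally optimal cuts in a distributed model, where information moves only along edges. Hiding a small instance inside a much larger one, once per round, is a standard device in communication complexity (Alon et al., 2015; Assadi et al., 2022). Appendix A adapts that idea to exact real-valued answers.

## 7. Conclusion

For weighted graphs and $3/2\le\lambda\le k/48$, the best dimension-free guarantee for the diagonally loaded relaxation has two phases. The Frank–Wolfe gap decreases as $k^2/\sqrt T$, and it drops to zero after $\Theta(k^2/\lambda^2)$ gradient evaluations.

Two cases are not settled here. For unweighted graphs with constant $\lambda$, our bounds on exact convergence by deterministic $D$-valued algorithms are $\Omega(\sqrt{k/\ln(kD)})$ and $O(k^2)$, and they do not match. We also do not determine the complexity when $n$ is polynomial in $k$.

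## A. Proof of Theorem 4.1

### A.1. Supporting Lemma

For $\eta>0$, let $\varphi(z)=\frac2\eta\sin^2(\pi z/\eta)$ on $[0,\eta]$, and let $\varphi(z)=0$ elsewhere. This is a probability density.

**Lemma A.1.** *Let $\boldsymbol Z\in\mathbb R^d$ have independent coordinates with density $\varphi$. For every fixed $\boldsymbol s\in\mathbb R^d$, the total variation distance between $\boldsymbol Z$ and $\boldsymbol Z-\boldsymbol s$ is at most $\pi\|\boldsymbol s\|_2/\eta$.*

*Proof.* The function $\sqrt\varphi$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/\eta$. Translating $\sqrt\varphi$ by $s_i$ therefore changes it by at most $\pi|s_i|/\eta$ in $L^2$. The squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2^2$ is subadditive over product densities, and total variation is at most $\|\sqrt p-\sqrt{p'}\|_2$. ∎

### A.2. Proof of Theorem 4.1

**The distribution.** Let $N=4000\,qkr^6$. Set $n_{m+1}=N$, $n_j=n_{j+1}^6$ for $2\le j\le m$, and $n_1=n$. Then $n_j\ge n_{j+1}^6$ for every $j\le m$. Starting from $\mathcal V_1=[n]$, let $\mathcal V_{j+1}$ be a uniformly random $n_{j+1}$-subset of $\mathcal V_j$. Write $\mathcal V$ for the whole chain.

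Let $\mathcal H_j$ be the space of symmetric matrices with zero diagonal that are supported on $\mathcal V_j\times\mathcal V_j$. Give it the inner product $\sum_{u<w}M_{uw}M'_{uw}$, so that the single-edge matrices $\boldsymbol E_{uw}$ form an orthonormal basis.

For $j\le m$, let $\boldsymbol P_j$ have weight $f_j$ on all pairs between $\mathcal V_j\setminus\mathcal V_{j+1}$ and $\mathcal V_{j+1}$, and zero elsewhere. Given the chain, draw independent matrices $\boldsymbol Z_j\in\mathcal H_j$ whose coordinates are independent with density $\varphi$, where $\eta=\varepsilon/m$. Define

$$
\boldsymbol M_j=\boldsymbol P_j+\boldsymbol Z_j,\qquad \boldsymbol A=\sum_{j=1}^m\boldsymbol M_j .
$$

Since $\sum_j\boldsymbol P_j=\boldsymbol W$, the entries of $\boldsymbol A-\boldsymbol W$ lie in $[0,\varepsilon]$. The entries of $\boldsymbol W$ are at most $2/3$. Hence $\boldsymbol A$ is always a weighted graph and satisfies (2).

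This distribution does not depend on the algorithm. By Theorem 3.2 and averaging over the seed, it suffices to prove that the output of every deterministic algorithm satisfies

$$
\Pr[\boldsymbol x(\mathcal V_{m+1})\le\varepsilon k]\ge0.9. \tag{4}
$$

Fix such an algorithm and pad it to exactly $m-1$ rounds. If a sequence of answers is inconsistent with every weighted graph, let it continue with zero queries and return a fixed feasible point. It can then be run on any matrix.

**An adaptive oracle.** Let $\boldsymbol B_0=\boldsymbol 0$, let $\mathcal K_0=\mathcal H_1$, and let $\Pi_0$ be the identity. For $j=1,\dots,m$, define

$$
\boldsymbol B_j=\boldsymbol B_{j-1}+\Pi_{j-1}\boldsymbol M_j .
$$

If $j<m$, answer round $j$ using $\boldsymbol B_j$ as the adjacency matrix, and let $\Pi_j$ be the orthogonal projection onto

$$
\mathcal K_j=\{\boldsymbol M\in\mathcal H_j:\boldsymbol M\boldsymbol z=\boldsymbol 0\text{ for every query }\boldsymbol z\text{ of rounds }1,\dots,j\}.
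$$

This construction has three properties.

(a) We have $\mathcal K_j\subseteq\mathcal K_{j-1}$, so $\Pi_{j-1}\Pi_j=\Pi_j$.

(b) For $j<m$, we have $\boldsymbol B_m-\boldsymbol B_j\in\mathcal K_j$. Running the algorithm on $\boldsymbol B_m$ therefore reproduces the same queries, answers, and output.

(c) By induction, $\boldsymbol B_{j-1}$ and the answers of the first $j-1$ rounds are determined by
$$
\mathcal F_j=(\mathcal V_1,\dots,\mathcal V_j,\boldsymbol Z_1,\dots,\boldsymbol Z_{j-1}).
$$
For $j<m$, so are the queries of round $j$ and the projection $\Pi_j$. The output is determined by $\mathcal F_m$.

Given $\mathcal F_j$, the set $\mathcal V_{j+1}$ is still uniform in $\mathcal V_j$. Thus the output on $\boldsymbol B_m$ has $\mathbb E\,\boldsymbol x(\mathcal V_{m+1})\le kN^{-5}$. By Markov's inequality, on this input

$$
\Pr[\boldsymbol x(\mathcal V_{m+1})>\varepsilon k]\le\frac{48r}{N^5}<0.05. \tag{5}
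$$

**Comparison with the true distribution.** We show that $(\mathcal V,\boldsymbol A)$ and $(\mathcal V,\boldsymbol B_m)$ are close in total variation. For $1\le j\le m$, let

$$
\boldsymbol Y_j=\sum_{i>j}\boldsymbol M_i,\qquad
\boldsymbol H_j=\boldsymbol B_{j-1}+\Pi_{j-1}(\boldsymbol P_j+\boldsymbol Z_j+\boldsymbol Y_j).
$$

Then $\boldsymbol H_1=\boldsymbol A$ and $\boldsymbol H_m=\boldsymbol B_m$. For $j<m$, put $\boldsymbol S_j=\boldsymbol Y_j-\Pi_j\boldsymbol Y_j\in\mathcal H_j$. By (a),

$$
\boldsymbol H_{j+1}=\boldsymbol B_j+\Pi_j\boldsymbol Y_j
=\boldsymbol B_{j-1}+\Pi_{j-1}\big(\boldsymbol P_j+(\boldsymbol Z_j-\boldsymbol S_j)+\boldsymbol Y_j\big).
$$

Condition on $\mathcal V$ and on all $\boldsymbol Z_i$ with $i\ne j$. By (c), this fixes everything in the last expression except $\boldsymbol Z_j$. So $\boldsymbol H_j$ and $\boldsymbol H_{j+1}$ are the images of $\boldsymbol Z_j$ and $\boldsymbol Z_j-\boldsymbol S_j$ under one fixed map. Lemma A.1 gives

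$$
d_{\mathrm{TV}}\big((\mathcal V,\boldsymbol H_j),(\mathcal V,\boldsymbol H_{j+1})\big)\le\frac\pi\eta\,\mathbb E\|\boldsymbol S_j\|. \tag{6}
$$

To bound the right side, condition on $\mathcal F_j$ instead. Let $c_{uw}=\|\boldsymbol E_{uw}-\Pi_j\boldsymbol E_{uw}\|$ for pairs in $\mathcal V_j$. Each query imposes at most $n_j$ linear constraints on $\mathcal H_j$, so

$$
\sum_{\{u,w\}\subset\mathcal V_j}c_{uw}^2=\dim\mathcal H_j-\dim\mathcal K_j\le qmn_j .
$$

The matrix $\boldsymbol Y_j$ is supported on $\mathcal V_{j+1}$ and has entries in $[0,1]$. Hence $\|\boldsymbol S_j\|\le\sum_{\{u,w\}\subset\mathcal V_{j+1}}c_{uw}$. Since $\mathcal V_{j+1}$ is uniform, Cauchy–Schwarz yields

$$
\mathbb E\|\boldsymbol S_j\|\le\binom{n_{j+1}}2\sqrt{\frac{qmn_j}{\binom{n_j}2}}
\le n_{j+1}^2\sqrt{\frac{qm}{n_j}}\le\frac{\sqrt{qm}}N .
$$

Summing (6) over $j$ gives

$$
d_{\mathrm{TV}}\big((\mathcal V,\boldsymbol A),(\mathcal V,\boldsymbol B_m)\big)\le\frac{\pi m\sqrt{qm}}{\eta N}=\frac{48\pi r^6\sqrt q}N<0.05 .
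$$

The event in (5) depends only on the chain and the input matrix. Its probability on input $\boldsymbol A$ is therefore less than $0.1$, which proves (4). ∎

## B. Proof of Theorem 4.2

### B.1. Supporting Lemma

Suppose that each vertex pair has a label $U_{uw}\in[0,1]$. For a map $\ell:[n]\to[m+1]$, let $\boldsymbol W^\ell$ be given by the formula in Definition 3.1. We define two unweighted graphs:

- $\boldsymbol A^\ell$ joins $u$ and $w$ when $\ell(u)\ne\ell(w)$ and $U_{uw}\le W^\ell_{uw}$.
- $\boldsymbol R$ joins distinct $u$ and $w$ when $U_{uw}\le\varepsilon/2$. We call these *reserve pairs*.

Let $\boldsymbol J$ be the all-ones matrix.

**Lemma B.1.** *Under the assumptions of Theorem 4.2, there are labels such that, for every $\ell$ and all $\boldsymbol z,\boldsymbol z'\in\mathcal C_k^n$,*

$$
|\boldsymbol z^{\mathsf T}(\boldsymbol A^\ell-\boldsymbol W^\ell)\boldsymbol z'|\le\frac{\varepsilon k^2}4,
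\qquad
\Big|\boldsymbol z^{\mathsf T}\Big(\boldsymbol R-\frac\varepsilon2(\boldsymbol J-\boldsymbol I)\Big)\boldsymbol z'\Big|\le\frac{\varepsilon k^2}4. \tag{7}
$$

*Consequently, between any two disjoint sets of size at least $k$, at least an $\varepsilon/4$ fraction of the pairs are reserve pairs.*

*Proof.* Draw the labels independently and uniformly. By bilinearity, it suffices to treat indicators of $k$-sets. Each expression is then a centered sum of independent variables, one per unordered pair. Their ranges have lengths $c_i\le2$ with $\sum_ic_i\le k^2$. Hoeffding's inequality bounds the probability of a deviation larger than $t$ by $2\exp(-2t^2/\sum_ic_i^2)$. So each inequality fails with probability at most $2\exp(-\varepsilon^2k^2/16)$.

Only the levels of at most $2k$ vertices matter, so there are at most $2(n(m+1))^{2k}$ inequalities. Since $k\ge48r$, we have $1536Dr\le(kD)^2$ and $m+1\le k^2$. Therefore

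$$
\ln(n(m+1))\le(3+2r^2)\ln(kD)\le5r^2\ln(kD)\le\frac{\varepsilon^2k}{48}.
$$

The total failure probability is at most $4(n(m+1))^{-k}<1$.

For disjoint $k$-sets, the last assertion follows from the second inequality in (7). Averaging over $k$-subsets extends it to larger sets. ∎

### B.2. Proof of Theorem 4.2

Fix labels as in Lemma B.1. Set $n_{m+1}=k$ and $n_j=(32D/\varepsilon)\,n_{j+1}$, so that $n_1=n$. Pad the algorithm to exactly $m-1$ queries $\boldsymbol z_1,\dots,\boldsymbol z_{m-1}$.

We start with the empty graph and $\mathcal V_1=[n]$, and perform $m$ stages. Before stage $j$, the set $\mathcal V_j$ has size $n_j$ and is independent. For $j\ge2$, there is also an independent *buffer* $\mathcal B_{j-1}\sub\mathcal V_{j-1}\setminus\mathcal V_j$ such that:

(i) Each of $\boldsymbol z_1,\dots,\boldsymbol z_{j-1}$ is constant on $\mathcal B_{j-1}\cup\mathcal V_j$.

(ii) Each vertex of $\mathcal V_j$ has at least $4n_j$ edges to $\mathcal B_{j-1}$ that are reserve pairs.

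**Choosing the next set.** If $j<m$, receive $\boldsymbol z_j$. It is constant on some subset of $\mathcal V_j$ of size $n_j/D$. Split this subset into two halves of size $16n_{j+1}/\varepsilon$, and let $\mathcal B_j$ be the first half.

By Lemma B.1, fewer than $k$ vertices of the second half form fewer than $\varepsilon|\mathcal B_j|/4=4n_{j+1}$ reserve pairs with $\mathcal B_j$. Discard them, and let $\mathcal V_{j+1}$ consist of any $n_{j+1}$ of the remaining vertices of that half.

If $j=m$, receive the output $\boldsymbol x$. Let $\mathcal V_{m+1}$ consist of $k$ vertices of $\mathcal V_m$ with the smallest entries of $\boldsymbol x$. Then

$$
\boldsymbol x(\mathcal V_{m+1})\le k^2/n_m\le\varepsilon k. \tag{8}
$$

**Inserting edges.** One at a time, insert every edge $uw$ with $u\in\mathcal V_j\setminus\mathcal V_{j+1}$, $w\in\mathcal V_{j+1}$, and $U_{uw}\le f_j$.

For $j\ge2$, accompany each insertion with a switch. Find distinct $a,b\in\mathcal B_{j-1}$ such that $ua$, $wb$, and $ab$ are reserve pairs, the first two are currently edges, and the third is not. Delete $ua$ and $wb$, and insert $ab$.

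Such vertices always exist. A vertex of $\mathcal V_j$ loses fewer than $n_j$ edges during the stage. By (ii), we can choose disjoint $n_j$-subsets of $\mathcal B_{j-1}$ that are still joined by reserve pairs to $u$ and to $w$, respectively. Lemma B.1 gives at least $\varepsilon n_j^2/4$ reserve pairs between these subsets. The buffer was independent when the stage began, and it has received at most $n_jn_{j+1}\le\varepsilon n_j^2/32$ edges. So one of these pairs is unused.

An insertion together with its switch preserves every degree and changes only pairs within $\{u,w,a,b\}$. By (i), every earlier query is constant on these four vertices. All earlier answers therefore remain exactly correct.

If $j<m$, answer $\boldsymbol z_j$ using the resulting graph. The sets $\mathcal B_j$ and $\mathcal V_{j+1}$ are still independent, and (i) holds for the next stage by their choice. Property (ii) holds because $\varepsilon/2\le f_j$, so every reserve pair between them was inserted.

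**The final graph.** Let $\boldsymbol A$ be the graph after stage $m$, and let $\ell$ be the level map of the chain. All answers agree with $\boldsymbol A$, so the algorithm returns $\boldsymbol x$ on this graph.

The graphs $\boldsymbol A$ and $\boldsymbol A^\ell$ differ only on reserve pairs. By (7), for all feasible $\boldsymbol z,\boldsymbol z'$,

$$
|\boldsymbol z^{\mathsf T}(\boldsymbol A-\boldsymbol W^\ell)\boldsymbol z'|
\le\frac{\varepsilon k^2}4+\boldsymbol z^{\mathsf T}\boldsymbol R\boldsymbol z'\le\varepsilon k^2 .
$$

Theorem 3.2 and (8) now give $G(\boldsymbol x)\ge k^2/(12r)$. ∎

## C. Proof of Theorem 5.1

**The stopping rule.** Suppose that $\Delta_1<0$. Every feasible $\boldsymbol x+\boldsymbol d$ satisfies $\boldsymbol v^{\mathsf T}\boldsymbol d\le\Delta_1\|\boldsymbol d\|_1/2$. This negative linear term dominates the quadratic term for small $\boldsymbol d$, so $\boldsymbol x$ is a local maximizer. This is the sufficiency argument of Lu et al. (2026, Theorem 3.6), which also applies to weighted graphs.

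**The gain of a step.** Let $\boldsymbol d=\sum_{i\le j}(\boldsymbol e_{u_i}-\boldsymbol e_{w_i})$. The weights lie in $[0,1]$, so $\frac12\boldsymbol d^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol d\ge\lambda j-j^2$. Hence

$$
g(\boldsymbol x+\boldsymbol d)-g(\boldsymbol x)\ge\Phi:=\sum_{i\le j}(\Delta_i+\lambda-2i+1).
$$

The sequence $\Delta_i$ is non-increasing, so the $i$-th summand exceeds $2(j-i)$. The first summand is also at least $\lambda-1$. Thus

$$
\Phi\ge\max\{j(j-1),\lambda-1\}. \tag{9}
$$

The values of $g$ at integral points differ by at most $k^2/2$. The sum of $\Phi$ over all steps is therefore at most $k^2/2$.

**Part 1.** If the algorithm stops within $T$ evaluations, its last point has gap zero. Otherwise, one of the first $T$ steps has $\Phi\le k^2/(2T)$.

For that step, $\max\{\Delta_i,0\}\le\Delta_i+\lambda$ when $i\le j$. When $i>j$, maximality of $j$ gives $\Delta_i\le2j+1-\lambda\le2j$. Also $j\le1+\sqrt\Phi$ by (9). Using $T\le k^2$, we obtain

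$$
G(\boldsymbol x)\le\Phi+j^2+2j(k-j)\le\Phi+2k+2k\sqrt\Phi\le\Big(\frac12+2+\sqrt2\Big)\frac{k^2}{\sqrt T}\le\frac{4k^2}{\sqrt T}.
$$

**Part 2.** We first show that a step with $j<(\lambda-1)/4$ is the last one. Let $\boldsymbol a=\boldsymbol A\boldsymbol x$ before the step. Take any $u$ that is unselected after the step and any $w$ that is selected after it. There are three cases:

- If neither vertex moved, then $j<h$ and $a_u-a_w\le\Delta_{j+1}+\lambda\le2j+1$.
- If exactly one moved, both were in the same sorted list, and $a_u\le a_w$.
- If both moved, then $a_w-a_u\ge\Delta_j+\lambda>0$.

Every entry of $\boldsymbol A\boldsymbol d$ has absolute value at most $j$. The new gradient $\boldsymbol v'$ therefore satisfies $v'_u-v'_w\le4j+1-\lambda<0$, and the algorithm stops at the next evaluation.

So every step except possibly the last has $j\ge(\lambda-1)/4$. Each of these steps has $\Phi\ge\lambda(\lambda-1)/21$ by (9). For $\lambda\le21$, this follows from $\Phi\ge\lambda-1$. For $\lambda>21$, it follows from $\Phi\ge(\lambda-1)(\lambda-5)/16$.

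There are thus at most $1+21k^2/(2\lambda(\lambda-1))$ steps. One more evaluation verifies the stopping rule, which gives the stated bound. ∎
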